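\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Prob{{\mathbb P}}
\def\ind{{\mathbf{1}}}
\def\orE{\overrightarrow{E}}
\def\d{\partial}
\def\ba{\mathbf{a}}
\def\bd{\mathbf{d}}
\def\bh{\mathbf{h}}
\def\bm{\mathbf{m}}
\def\bp{\mathbf{p}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bpi{\boldsymbol{\pi}}
\def\Pcal{{\mathcal P}}
\def\Rcal{{\mathcal R}}

\begin{document}

\title{Loopy Annealing Belief Propagation for vertex cover and weighted $b$-matching: exact solutions and tight convergence time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lelarge showed that loopy annealing belief propagation (LABP) solves the fractional matching and vertex cover problems in a double limit: first the number $t$ of iterations, then the parameter $z$, tend to infinity. He left open the convergence time and the extension to $b$-matchings. We answer both questions and allow edge weights. On any graph with $n$ vertices and integer weights at most $W$, we show that $z=e^{6n}$ and $O(n^2W)$ iterations suffice: the messages then round to an exact maximum weight fractional matching and an exact minimum half-integral cover. The optimum need not be unique or integral. Without weights, $O(n^2)$ iterations suffice for all $z\geq e^{12n}$, and give a minimum vertex cover if the graph is bipartite. These bounds on $\ln z$ and $t$ are tight up to constant factors. We also give a local, deterministic annealing schedule that needs only $O(n^2\log(2W))$ iterations. All the upper bounds extend to $b$-matchings.
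\end{abstract}

\section{Introduction}

Belief propagation (BP) computes the marginals of a graphical model on a tree by passing messages along its edges \cite{pearl}. On a graph with cycles, the same updates may fail to converge, may converge to a wrong answer, or may converge too slowly to be of use. Matching problems are among the few models where these questions can be studied on arbitrary graphs.

Most of what is known concerns the max-product form of BP. It finds a maximum weight matching or $b$-matching when the Linear Programming (LP) relaxation has a unique optimum which is integral \cite{bss08,bbcz11,smw11}. A modified model covers a unique fractional optimum \cite{ps15}, and uniqueness can be enforced by perturbing the weights at random \cite{bbcz11,gsw12}. The resulting bounds for exact optimization are pseudo-polynomial: they grow at least linearly with the largest weight. For vertex cover, max-product can fail even if the relaxation is tight \cite{ssw09}.

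Another approach is to run the sum-product form of BP at low temperature \cite{gsc13,lel14}. Lelarge \cite{lel14} analyzed it for unweighted matchings, with activity $z$ on each edge, under the name LABP. He proved that the messages converge on any graph. He also proved that, as $z\to\infty$, their limits yield a maximum fractional matching, a minimum half-integral vertex cover and, on bipartite graphs, a minimum vertex cover. Uniqueness plays no role there. But the cover is read from the set of messages that diverge with $z$, so that no finite run is known to produce it. The convergence time and the case of $b$-matchings are raised in the conclusion of \cite{lel14}. At fixed $z$, convergence for more general degree constraints is due to Salez \cite{salez13} and to Leconte, Lelarge and Massouli\'e \cite{llm13}. The correlation decay estimate of \cite{bgknt07} gives a convergence time of order $\sqrt{z\Delta}$, up to logarithms, for matchings on graphs of maximum degree $\Delta$. This is exponential in the number $n$ of vertices at the values of $z$ that exact optimization requires.

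Our first contribution is a finite-time, exact version of Lelarge's theorem, for weighted $b$-matchings. The messages can indeed take exponential time to approach their limit, but they determine optimal primal and dual solutions much earlier. For matchings with integer weights at most $W$, this happens after $O(n^2W)$ iterations of the plain parallel updates. Our second contribution is a family of graphs on which $\Omega(n^2W)$ iterations are needed, whatever the value of $z$. Our third contribution is an annealing schedule that needs only $O(n^2\log(2W))$ iterations. Varying the temperature therefore gives an exponential gain in the dependence on the weights.

The closest quantitative results concern a different iteration, Sinkhorn's matrix scaling. It decides whether a bipartite graph has a perfect matching in $O(n^2\log n)$ steps \cite{lsw00}. Franks, Soma and Goemans \cite{fsg22} obtain a minimum vertex cover by thresholding the scaling factors of a modified iteration. For the unmodified one, Hayashi, Hirai and Sakabe \cite{hhs22} find a violator of Hall's condition in $O(n^2\log n)$ steps, and a maximum violator in $O(n^6\log n)$ steps. Chen, Chen, Liu, Peng and Ramaswami \cite{cclpr22} solve the assignment problem in $O(n^2\log n\,\log(nW))$ steps by repeatedly halving the temperature. Our bounds for BP carry no factor $\log n$. We do not claim that BP is the fastest way to solve these problems; see \cite{cr26} for an accelerated local method for approximate fractional matching.

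Our proofs do not use the BP fixed point or the Bethe free entropy. We regard the logarithms of the local normalizing ratios as prices. We show that an optimal dual solution can be moved towards these prices, one level set at a time, without losing optimality. Several ingredients are borrowed. The monotonicity of the local updates comes from \cite{salez13,lel14}. Moving the prices of a set of vertices together, and scaling the precision, are classical in the study of auctions \cite{dgs86,ber88}. The primal rounding is the pipage rounding of \cite{as04}.

Section \ref{sec:main} defines the algorithm and states the main theorem. Section \ref{sec:bi} treats bipartite graphs, Section \ref{sec:ann} the annealing schedule and Section \ref{sec:low} the lower bounds. Section \ref{sec:conc} concludes, and all proofs are in Appendix \ref{sec:proofs}.

\section{Results}

\subsection{Fractional $b$-matchings and vertex covers}\label{sec:main}

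Let $G=(V,E)$ be a simple graph with $n\geq2$ vertices. We write $\d v$ for the neighbors of $v$, and also for the edges at $v$. Each vertex has an integer capacity $b_v\geq1$. Each edge has an integer weight $w_e\leq W$, possibly negative, where $W\geq1$. We set
\[
B=\sum_{v\in V}b_v,\qquad N=6n+2\sum_{v\in V}\ln b_v .
\]
For matchings, that is $b\equiv1$, we have $B=n$ and $N=6n$.

The fractional $b$-matching problem is
\begin{equation}\label{eq:P}
\nu^*=\max\Big\{\sum_e w_ex_e:\ \bx\in[0,1]^E,\ \sum_{e\in\d v}x_e\leq b_v\ \ \forall v\in V\Big\}.
\end{equation}
With $s^+=\max(s,0)$, its LP dual can be written
\begin{equation}\label{eq:D}
\nu^*=\min_{\by\in\R_+^V}\tau(\by),\qquad \tau(\by)=\sum_vb_vy_v+\sum_{uv\in E}(w_{uv}-y_u-y_v)^+ .
\end{equation}
We call $\by\geq0$ a \emph{cover} if $y_u+y_v\geq w_{uv}$ for all edges. For $b\equiv w\equiv1$, the covers that are optimal in (\ref{eq:D}) are the minimum fractional vertex covers.

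For non-negative numbers $\bm=(m_i)_{i\in I}$, let
\[
Z_k(\bm)=\sum_{F\subset I,\ |F|\leq k}\ \prod_{i\in F}m_i .
\]
Fix $z>1$ and write $\beta=\ln z$. LABP passes messages along the set $\orE$ of directed edges. They start from $m^0_{u\to v}=0$ and are updated in parallel by the sum-product rule
\begin{equation}\label{eq:rec}
m^{t+1}_{u\to v}=z^{w_{uv}}\,
\frac{Z_{b_u-1}\big(m^t_{v'\to u}:v'\in\d u\setminus v\big)}{Z_{b_u}\big(m^t_{v'\to u}:v'\in\d u\setminus v\big)} .
\end{equation}
For $b\equiv w\equiv1$ the right-hand side is $z/(1+\sum_{v'\in\d u\setminus v}m^t_{v'\to u})$, as in \cite{lel14}. Throughout, we count iterations of (\ref{eq:rec}) in exact arithmetic.

The \emph{belief} $\mu^t_v$ is the law of a random set $F\subset\d v$ with $|F|\leq b_v$, drawn with probability proportional to $\prod_{u\in F}m^t_{u\to v}$. We define
\[
a^t_{u\to v}=\mu_v^t(u\in F),\qquad
x^t_{uv}=\frac{a^t_{u\to v}+a^t_{v\to u}}2,\qquad
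\pi^t_v=-\ln\mu^t_v(|F|<b_v).
\]
We call $\pi^t_v\geq0$ the \emph{price} of $v$. For matchings, $\pi^t_v=\ln(1+\sum_{u\in\d v}m^t_{u\to v})$.

Prices are turned into dual solutions as follows. For $\bp\in\R_+^V$, let $U_u(\bp)$ be the $b_u$-th largest of the numbers $(w_{uv}-p_v)^+$, $v\in\d u$, or $0$ if $|\d u|<b_u$. Set
\[
y_v(\bp)=\frac{p_v+U_v(\bp)}{2}.
\]
If $b\equiv1$, then $U_u(\bp)+p_v\geq w_{uv}$ for every directed edge, so $\by(\bp)$ is a cover. Finally, for a threshold $\theta\in(0,\beta)$, the rounded prices at time $t$ are the non-negative integers
\[
p^\theta_v=\left\lceil\frac{\pi^t_v-\theta}{\beta}\right\rceil .
\]

\begin{theorem}\label{th1}
Let $\ln z\geq N$ and let $t\geq20\,BW\ln z$ be even. Then $\bx^t$ is feasible for (\ref{eq:P}) and
\begin{equation}\label{eq:value}
0\leq\nu^*-\sum_ew_ex^t_e\leq\min\Big\{\frac38,\ 2Bz^{-1/(2n+2)}\Big\}+\frac{2BW^2\ln z}{t}.
\end{equation}
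Moreover, for all $\theta\in(0,\ln z)$ outside a set of Lebesgue measure less than $N$:
\begin{itemize}
\item[(i)] $\by(\bp^\theta)$ is a half-integral optimal solution of (\ref{eq:D});
\item[(ii)] at most $2|E|$ steps of pipage rounding, guided by $\bp^\theta$, turn $\ba^t$ into a half-integral optimal solution of (\ref{eq:P}).
\end{itemize}
\end{theorem}

For matchings, one can thus take $z=e^{6n}$ and $t=120\,n^2W$. As $\theta$ varies, $\bp^\theta$ takes at most $n+1$ values, and the one that minimizes $\tau(\by(\bp^\theta))$ gives an optimum. Alternatively, the vertices can share a uniformly random $\theta$. The dual solution is then computed locally, and it is optimal with probability more than $1-N/\ln z$. The rounding in (ii) shifts mass along paths and cycles, so it is not local. It is described in Section \ref{sec:pfmain}.

Theorem 1 of \cite{lel14} states that $\bx(z)=\lim_t\bx^t$ is itself optimal for $z>e^{|E|}$. This has to be read as a statement about the limit $z\to\infty$, since $x(z)=z/(1+z)$ for a single edge. The argument given there bounds the error by $|E|/\ln z$. Letting $t\to\infty$ in (\ref{eq:value}) gives the bound $2nz^{-1/(2n+2)}$ for $z\geq e^{6n}$.

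Without weights, the number of iterations need not grow with $z$.

\begin{theorem}\label{th2}
Assume $w\equiv1$. For every $z\geq e^{2N}$ and every even $t\geq40\,BN$, we have
\[
\nu^*-\frac12<\sum_ex^t_e\leq\nu^*,
\]
pipage rounding turns $\ba^t$ into a half-integral optimal solution of (\ref{eq:P}), and $\by(\bp^\theta)$ is optimal for some $\theta\in(0,N)$.
\end{theorem}

In the setting of \cite{lel14}, any $z\geq e^{12n}$ and $240\,n^2$ iterations therefore give the fractional matching number and a minimum half-integral vertex cover.

\begin{example}
On a triangle with $b\equiv w\equiv1$, all messages are equal and their limit is of order $\sqrt z$. Since $m^{t+2}\leq1+m^t$, we have $m^t\leq t/2$ for even $t$. So for large $z$, the messages used in Theorem \ref{th2} are very far from their limit. We also get $\nu^*-\sum_ex^t_e\geq3/(2t+2)$, so the order $1/t$ in (\ref{eq:value}) cannot be improved by a power of $t$.
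\end{example}

\subsection{Bipartite graphs}\label{sec:bi}

On a bipartite graph, the same messages give integral solutions.

\begin{corollary}\label{cor:bi}
Let $G$ be bipartite with classes $V_1$ and $V_2$, and let $z,t,\theta$ be as in Theorem \ref{th1} or Theorem \ref{th2}. The vector equal to $p^\theta_v$ on $V_1$ and to $U_v(\bp^\theta)$ on $V_2$ is an integral optimal solution of (\ref{eq:D}). For $b\equiv w\equiv1$, it is the indicator of a minimum vertex cover. The pipage rounding yields a maximum weight $b$-matching.
\end{corollary}

\subsection{An annealing schedule}\label{sec:ann}

At higher temperatures, the prices still locate an optimal dual solution in every coordinate.

\begin{proposition}\label{prop:prox}
Let $z>1$ and let $t\geq4B(W\ln z+\ln n)$ be even. There is an optimal solution $\by^*$ of (\ref{eq:D}) with
\[
\max_v\big|y_v(\bpi^t/\ln z)-y^*_v\big|\leq\frac N{\ln z}.
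\]
\end{proposition}

The schedule subtracts from the weights the part of the dual solution that is already certain, and then halves the temperature. Let $T=2\lceil70BN\rceil$, let $J\geq0$ be the least integer with $W\leq2^{J+2}+3$, and let $\bw^J=\bw$. For $j=J,\dots,1$, put $\rho=2^{j-1}$ and do the following.
\begin{enumerate}
\item Run $T$ iterations of LABP from zero messages, with weights $\bw^j$ and $\ln z=N/\rho$. Let $\hat\by=\by(\bpi^T/\ln z)$, computed with the weights $\bw^j$.
\item Set $h^j_v=(\lceil\hat y_v\rceil-\rho-1)^+$ and $w^{j-1}_{uv}=\min\{w^j_{uv}-h^j_u-h^j_v,\ 4\rho+3\}$.
\end{enumerate}
End with $T$ iterations from zero messages, with weights $\bw^0$ and $\ln z=N$. All these steps are deterministic, and they are local once $B$, $N$ and $W$ are known.

\begin{theorem}\label{th3}
The schedule uses at most $(1+\log_2W)\,T$ iterations, which is $O(n^2\log(2W))$ for matchings. Its last run satisfies the assumptions of Theorem \ref{th1}. Let $\by$ and $\bx$ be the solutions given by (i) and (ii) for this run. Then $\by+\sum_j\bh^j$ and $\bx$ are half-integral optimal solutions of (\ref{eq:D}) and (\ref{eq:P}) for the original weights. If $b\equiv1$, the former is a cover.
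\end{theorem}

\subsection{Lower bounds}\label{sec:low}

For matchings, the requirements $\ln z=\Omega(n)$ and $t=\Omega(n^2W)$ cannot be relaxed in a run at a single temperature.

\begin{theorem}\label{th4}
Let $b\equiv1$, and let $\ell\geq15$ and $W\geq1$ be integers. Below, $z>1$ and $t\geq2$ is even.
\begin{itemize}
\item[(i)] There is a bipartite graph with $O(\ell)$ vertices and $w\equiv1$ with the following property. If $\ln z\leq\ell/5$ or $t\leq\ell^2/5$, then $\sum_ex^t_e\leq\nu^*-1/2$ and $\by(\bp^\theta)$ is not optimal for any $\theta$.
\item[(ii)] There is a bipartite graph with $O(\ell)$ vertices and weights in $\{1,W\}$ such that, for every $z$ and every $t\leq\ell^2W/15$, $\by(\bp^\theta)$ is not optimal for any $\theta$.
\end{itemize}
\end{theorem}

These bounds concern the estimates $\bx^t$ and $\by(\bp^\theta)$. Some such restriction is needed, since an arbitrary post-processing could solve the LP without the messages.

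\section{Conclusion}\label{sec:conc}

LABP solves the weighted $b$-matching relaxation and its dual exactly, in finite time and on every graph. For matchings, its worst-case convergence time at a single temperature is $\Theta(n^2W)$, and annealing reduces it to $O(n^2\log(2W))$. We do not know whether the dependence of our bounds on the capacities is optimal. It would also be interesting to have a schedule that keeps the messages from one temperature to the next, and to treat the multivalued messages of \cite{llm13}.

\begin{thebibliography}{99}
\bibitem{as04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 8, 2004.
\bibitem{bbcz11} M.~Bayati, C.~Borgs, J.~Chayes and R.~Zecchina. Belief propagation for weighted $b$-matchings on arbitrary graphs and its relation to linear programs with integer solutions. \emph{SIAM J. Discrete Math.}, 25, 2011.
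\bibitem{bgknt07} M.~Bayati, D.~Gamarnik, D.~Katz, C.~Nair and P.~Tetali. Simple deterministic approximation algorithms for counting matchings. In \emph{STOC}, 2007.
\bibitem{bss08} M.~Bayati, D.~Shah and M.~Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem{ber88} D.~Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.}, 14, 1988.
\bibitem{cclpr22} J.~Chen, L.~Chen, Y.~P. Liu, R.~Peng and A.~Ramaswami. Exponential convergence of Sinkhorn under regularization scheduling. arXiv:2207.00736.
\bibitem{cr26} E.~Cohen and M.~Roghani. Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries. arXiv:2611.06024.
\bibitem{dgs86} G.~Demange, D.~Gale and M.~Sotomayor. Multi-item auctions. \emph{J. Polit. Econ.}, 94, 1986.
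\bibitem{fsg22} C.~Franks, T.~Soma and M.~Goemans. Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311.
\bibitem{gsw12} D.~Gamarnik, D.~Shah and Y.~Wei. Belief propagation for min-cost network flow: convergence and correctness. \emph{Oper. Res.}, 60, 2012.
\bibitem{gsc13} A.~Gelfand, J.~Shin and M.~Chertkov. Belief propagation for linear programming. arXiv:1305.4130.
\bibitem{hhs22} K.~Hayashi, H.~Hirai and K.~Sakabe. Finding Hall blockers by matrix scaling. arXiv:2204.07425.
\bibitem{llm13} M.~Leconte, M.~Lelarge and L.~Massouli\'e. Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing. In \emph{SODA}, 2013.
\bibitem{lel14} M.~Lelarge. Loopy annealing belief propagation for vertex cover and matching: convergence, LP relaxation, correctness and Bethe approximation. arXiv:1401.7923.
\bibitem{lsw00} N.~Linial, A.~Samorodnitsky and A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica}, 20, 2000.
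\bibitem{ps15} S.~Park and J.~Shin. Max-product belief propagation for linear programming: applications to combinatorial optimization. arXiv:1412.4972.
\bibitem{pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{salez13} J.~Salez. Weighted enumeration of spanning subgraphs in locally tree-like graphs. \emph{Random Structures Algorithms}, 43, 2013.
\bibitem{smw11} S.~Sanghavi, D.~Malioutov and A.~Willsky. Belief propagation and LP relaxation for weighted matching in general graphs. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{ssw09} S.~Sanghavi, D.~Shah and A.~Willsky. Message passing for maximum weight independent set. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem{sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\end{thebibliography}

\section{Appendix: Proofs}\label{sec:proofs}

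\subsection{Consistency of the beliefs}

We first recall the monotonicity properties of the local rule (see \cite{salez13}), with a short proof.

\begin{lemma}\label{lem:mon}
Let $k\geq1$, and let $\mu$ be the law on $\{F\subset I:|F|\leq k\}$ proportional to $\prod_{i\in F}m_i$.
\begin{itemize}
\item[(a)] $Z_k/Z_{k-1}$ is non-decreasing in each $m_i$.
\item[(b)] $\mu(i\in F)$ is non-increasing in $m_j$ for $j\neq i$.
\item[(c)] The mean of $|F|$ is non-decreasing in each $m_i$.
\item[(d)] $\zeta Z_{k-1}(\zeta\bm)/Z_k(\zeta\bm)$ is non-decreasing in $\zeta>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $e_j$ be the elementary symmetric polynomials of $\bm$, with $e_{-1}=Z_{-1}=0$. Let $s_k=\sum_{j\leq k}je_j/Z_k$ be the mean of $|F|$. Newton's inequalities give $e_{i-1}e_j\leq e_ie_{j-1}$ for $0\leq i\leq j$. Hence
\begin{align}
Z_{k-1}^2-Z_kZ_{k-2}&=\sum_{i=0}^{k-1}(e_ie_{k-1}-e_{i-1}e_k)\geq0,\label{eq:lc}\\
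(1+s_{k-1}-s_k)Z_kZ_{k-1}&=\sum_{0\leq i<j\leq k}(j-i)(e_ie_{j-1}-e_{i-1}e_j)\geq0.\label{eq:mean}
\end{align}
Use primes for the family without $m_i$, so that $Z_k=Z'_k+m_iZ'_{k-1}$. The derivative of $Z_k/Z_{k-1}$ in $m_i$ has the sign of $(Z'_{k-1})^2-Z'_kZ'_{k-2}$, so (\ref{eq:lc}) gives (a). The odds of $\{i\in F\}$ are $m_iZ'_{k-1}/Z'_k$, so (a) gives (b). These odds increase with $m_i$, and $s_k=\mu(i\in F)(1+s'_{k-1})+\mu(i\notin F)s'_k$, so (\ref{eq:mean}) gives (c). In (d), the derivative of the logarithm with respect to $\ln\zeta$ is $1+s_{k-1}-s_k\geq0$, evaluated at $\zeta\bm$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $t\geq2$ be even. Then $a^t_{u\to v}\leq a^{t+1}_{v\to u}$ for every directed edge, and
\[
\Gamma:=\sum_{u\to v}\big(a^{t+1}_{v\to u}-a^t_{u\to v}\big)\leq\frac{2B(W\beta+\ln n)}{t}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:mon}(a), the update (\ref{eq:rec}) reverses the componentwise order. Since $\bm^0=0$, the messages are non-decreasing along even times and non-increasing along odd times. By Lemma \ref{lem:mon}(c), the same holds for $D_s=\sum_{u\to v}a^s_{u\to v}$. For all $s$,
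\begin{equation}\label{eq:odds}
\frac{a^s_{u\to v}}{1-a^s_{u\to v}}=z^{-w_{uv}}\,m^s_{u\to v}\,m^{s+1}_{v\to u}.
\end{equation}
The first claim follows from (\ref{eq:odds}) and $m^t_{u\to v}\leq m^{t+2}_{u\to v}$.

Let $Z^s_u$ be the normalizing constant of $\mu^s_u$. Fix $u$ and an even $s\leq t-2$. For $v\in\d u$, put
\[
\lambda_v=m^{s+3}_{v\to u}/m^{s+1}_{v\to u}\leq1,\qquad\alpha_v=a^{s+1}_{v\to u},\qquad\alpha'_v=a^{s+2}_{u\to v}.
\]
By (\ref{eq:odds}), the odds of $\alpha'_v$ are $\lambda_v$ times those of $\alpha_v$. Therefore
\[
(1-\lambda_v)\alpha_v=\frac{\alpha_v-\alpha'_v}{1-\alpha'_v}\geq\alpha_v-\alpha'_v .
\]
Now lower the messages into $u$, one at a time, from their values at time $s+1$ to their values at time $s+3$. Lowering the message from $v$ multiplies the normalizing constant by $1-(1-\lambda_v)\tilde\alpha_v$, where $\tilde\alpha_v$ is the current marginal of $v$. By Lemma \ref{lem:mon}(b), $\tilde\alpha_v\geq\alpha_v$. Hence $\ln Z^{s+1}_u-\ln Z^{s+3}_u\geq\sum_v(\alpha_v-\alpha'_v)$. Summing over $u$,
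\[
\sum_u\big(\ln Z^{s+1}_u-\ln Z^{s+3}_u\big)\geq D_{s+1}-D_{s+2}\geq D_{t+1}-D_t=\Gamma .
\]
Add these inequalities for $s=0,2,\dots,t-2$. The result follows because $Z_u^{t+1}\geq1$ and $Z^1_u\leq(1+\sum_{v\in\d u}z^{w_{uv}})^{b_u}\leq(nz^W)^{b_u}$.
\end{proof}

From now on $t\geq2$ is even, and we write $a_{u\to v}=a^t_{u\to v}$, $\bar a_{u\to v}=a^{t+1}_{v\to u}$ and $\pi_v=\pi^t_v$. Thus $\ba\leq\bar\ba$ and $\sum_v\bar a_{u\to v}\leq b_u$. The definition of the price gives
\begin{equation}\label{eq:slack}
0\leq b_v-\sum_{u\in\d v}a_{u\to v}\leq b_ve^{-\pi_v}.
\end{equation}

\subsection{The double cover}

The $b$-matching polytope of the bipartite double cover of $G$ is
\[
\Pcal=\Big\{\xi\in[0,1]^{\orE}:\ \sum_{v\in\d u}\xi_{u\to v}\leq b_u\ \ \forall u,\quad\sum_{u\in\d v}\xi_{u\to v}\leq b_v\ \ \forall v\Big\}.
\]
Averaging the two directions of each edge maps $\Pcal$ onto the feasible set of (\ref{eq:P}). So the maximum of $w(\xi)=\sum_{u\to v}w_{uv}\xi_{u\to v}$ on $\Pcal$ is $2\nu^*$. We have just seen that $\ba\in\Pcal$, hence $\bx^t$ is feasible.

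For $\bp\in\R^V_+$, write $r_{uv}=w_{uv}-p_v$ and $U_u=U_u(\bp)$. A \emph{best set} of $u$ is a set $A\subset\d u$ that maximizes $\sum_{v\in A}r_{uv}$ subject to $|A|\leq b_u$. The maximum equals $b_uU_u+\sum_{v\in\d u}(r_{uv}-U_u)^+$. Relaxing the second family of constraints of $\Pcal$ gives the Lagrangian dual function
\begin{align}
L(\bp)&=\sum_vb_vp_v+\sum_u\ \max_{A\subset\d u,\,|A|\leq b_u}\ \sum_{v\in A}r_{uv}\nonumber\\
&=\sum_vb_v(p_v+U_v)+\sum_{u\to v}(w_{uv}-U_u-p_v)^+ .\label{eq:L}
\end{align}
A \emph{minimizer} will always mean a minimizer of $L$ on $\R_+^V$. By LP duality, $\min L=2\nu^*$. The incidence matrix of a bipartite graph is totally unimodular, so there are an integral minimizer and an integral maximizer of $w$ on $\Pcal$ (see Chapter 21 of \cite{sch03}). By (\ref{eq:L}) and the convexity of $s\mapsto s^+$,
\begin{equation}\label{eq:tauL}
\tau(\by(\bp))\leq L(\bp)/2,\quad\mbox{with equality if }b\equiv1 .
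\end{equation}
In particular, $\by(\bp)$ is optimal in (\ref{eq:D}) whenever $\bp$ is a minimizer.

For any $\xi\in\R^{\orE}$ we have
\begin{equation}\label{eq:dg}
L(\bp)-w(\xi)=\sum_vp_v\Big(b_v-\sum_{u\in\d v}\xi_{u\to v}\Big)+\sum_uR_u(\xi),
\end{equation}
where $R_u(\xi)$ is the value of a best set of $u$ minus $\sum_vr_{uv}\xi_{u\to v}$. Explicitly,
\begin{equation}\label{eq:R}
R_u(\xi)=U_u\Big(b_u-\sum_v\xi_{u\to v}\Big)+\sum_v(r_{uv}-U_u)^+(1-\xi_{u\to v})+\sum_v(U_u-r_{uv})^+\xi_{u\to v}.
\end{equation}
All the terms are non-negative on $\Pcal$. Fix an integral maximizer $\xi^*$ and let $M_u=\{v:\xi^*_{u\to v}=1\}$. Each $v$ lies in at most $b_v$ of the sets $M_u$. By (\ref{eq:dg}), every minimizer $\bp$ satisfies:
\begin{itemize}
\item[(CS)] each $M_u$ is a best set, and each $v$ with $p_v>0$ lies in exactly $b_v$ of the sets $M_u$.
\end{itemize}

\subsection{Comparing the prices with a minimizer}

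We represent unused capacity by an extra symbol $o$. Set $V^\circ=V\cup\{o\}$, $b_o=n$ and $\pi_o=p_o=w_{uo}=r_{uo}=0$. Given $\bp\in\R_+^V$, define
\[
\varphi_v=\pi_v-\beta p_v,\qquad v\in V^\circ .
\]
The next lemma compares the belief of $u$ with a best set. It holds at every even time, however far the messages are from their limit.

\begin{lemma}\label{lem:ex}
Let $A$ be a best set of $u$, and let $f:\d u\cup\{o\}\to\R$ satisfy $f_o=0$. Then
\[
\sum_{v\in\d u}f_v\bar a_{u\to v}-\sum_{v\in A}f_v\leq\sum_{v,v'}(f_v-f_{v'})^+\,e^{-\beta(r_{uv'}-r_{uv})}\,e^{\varphi_{v'}-\varphi_v},
\]
where the last sum is over $v\in\d u\cup\{o\}$ and $v'\in A\cup\{o\}$ with $r_{uv}\leq r_{uv'}$.
\end{lemma}
\begin{proof}
Let $c_v=z^{w_{uv}}e^{-\pi_v}=e^{\beta r_{uv}-\varphi_v}$, so that $c_o=1$. For $v\in\d u$, let $X_v=m^{t+1}_{v\to u}$. We claim that
\begin{equation}\label{eq:cX}
(1-\bar a_{u\to v})X_v\leq c_v\leq X_v .
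\end{equation}
Let $Z_k$ refer to all the messages into $v$ at time $t$, and $Z'_k$ to those not coming from $u$. Then $c_v=z^{w_{uv}}Z_{b_v-1}/Z_{b_v}$ and $X_v=z^{w_{uv}}Z'_{b_v-1}/Z'_{b_v}$. The upper bound is Lemma \ref{lem:mon}(a). The lower bound follows from $1-\bar a_{u\to v}\leq1-a_{u\to v}=Z'_{b_v}/Z_{b_v}$ and $Z'_{b_v-1}\leq Z_{b_v-1}$.

Let $F$ have law $\mu^{t+1}_u$, so that $\Prob(v\in F)=\bar a_{u\to v}$. For distinct $v,v'\in\d u$, (\ref{eq:cX}) gives
\begin{align*}
\Prob(v\in F,\,v'\notin F)&=(X_v/X_{v'})\,\Prob(v\notin F,\,v'\in F)\leq c_v/c_{v'},\\
\Prob(v\in F)&=X_v\,\Prob(v\notin F,\,|F|<b_u)\leq c_v/c_o,\\
\Prob(|F|<b_u,\,v'\notin F)&=\Prob(v'\in F)/X_{v'}\leq c_o/c_{v'} .
\end{align*}
Pair the elements $v$ of $F\setminus A$ with the elements $v'$ of $A\setminus F$ by any fixed rule, after padding the smaller set with copies of $o$. No pair occurs twice, and $\sum_{F}f-\sum_Af$ is the sum of $f_v-f_{v'}$ over the pairs.

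A pair $(o,v')$ occurs only if $|F|<|A|\leq b_u$. So the three bounds above show that any pair $(v,v')$ occurs with probability at most $c_v/c_{v'}$. A pair $(v,o)$ occurs only if $|A|<|F|\leq b_u$. So for any pair that occurs, removing $v'$ from $A$ and adding $v$ (ignoring $o$) gives a set of size at most $b_u$. Since $A$ is a best set, $r_{uv}\leq r_{uv'}$. Taking expectations proves the lemma.
\end{proof}

The following lemma is the main step. If few of the numbers $\varphi_v$ are close to a level $\theta$, then a minimizer can be moved towards $\bpi/\beta$ on all the vertices beyond that level.

\begin{lemma}\label{lem:level}
Let $\bp$ be a minimizer and let $\theta\in\R$ satisfy
\[
K:=\sum_{v\in V^\circ}b_ve^{-|\varphi_v-\theta|}\leq\frac12 .
\]
If $\theta\geq0$, let $d_v=\ind(\varphi_v>\theta)$. If $\theta<0$, let $d_v=-\ind(\varphi_v\leq\theta)$ and assume $\Gamma\leq1/2$. Then $\bp+s\bd$ is a minimizer for all small $s>0$. If $\bp$ is integral, then $\bp+\bd$ is a minimizer.
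\end{lemma}
\begin{proof}
In both cases $d_o=0$. If $d_v<0$, then $\beta p_v>\pi_v\geq0$. So $\bp+s\bd\geq0$ for small $s$, and for all $s\leq1$ if $\bp$ is integral. Write $d(A)=\sum_{v\in A}d_v$. For small $s>0$ we have $L(\bp+s\bd)=L(\bp)+s\sigma$, where
\[
\sigma=\sum_{v\in V}b_vd_v-\sum_u\min\{d(A):A\mbox{ is a best set of }u\}.
\]
This is a non-negative integer. We suppose that $\sigma\geq1$ and derive a contradiction.

By (CS), the integer $\sum_vb_vd_v-\sum_ud(M_u)$ is non-negative. If it is positive, let $A_u=M_u$ for all $u$. If it is zero, then some $u$ has a best set $A$ with $d(A)\leq d(M_u)-1$. Let $A_u=A$ for this one vertex, and $A_u=M_u$ for the others. In both cases, each $v\in V$ lies in at most $b_v+1\leq2b_v$ of the best sets $A_u$, and
\begin{align*}
1\leq\sum_vb_vd_v-\sum_ud(A_u)
={}&\sum_vd_v\Big(b_v-\sum_ua_{u\to v}\Big)+\sum_{u\to v}d_v(a_{u\to v}-\bar a_{u\to v})\\
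&+\sum_u\Big(\sum_vd_v\bar a_{u\to v}-d(A_u)\Big).
\end{align*}
We bound the three sums on the right. If $\theta\geq0$, the second is non-positive. The first is then at most $K$ by (\ref{eq:slack}), because $\pi_v\geq\varphi_v-\theta>0$ whenever $d_v=1$. If $\theta<0$, the first is non-positive and the second is at most $\Gamma$. So the first two sums contribute at most $1/2$.

For the third, apply Lemma \ref{lem:ex} with $f=d$. Only pairs with $\varphi_v>\theta\geq\varphi_{v'}$ contribute, each at most $e^{-|\varphi_v-\theta|}e^{-|\varphi_{v'}-\theta|}$. Split $K=K_++K_-$ according to whether $\varphi_v>\theta$ or not. Each $v'\in V^\circ$, including $o$, lies in at most $2b_{v'}$ of the sets $A_u\cup\{o\}$. So the third sum is at most $2K_+K_-\leq K^2/2\leq1/8$. We obtain $1\leq5/8$, a contradiction. Hence $\sigma=0$.

Suppose now that $\bp$ is integral. Along $\bp+s\bd$, each difference $r_{uv}-r_{uv'}$ with $v,v'\in\d u\cup\{o\}$ starts at an integer and has slope $-1$, $0$ or $1$. Its sign is therefore constant for $0<s<1$. These signs determine the best sets, so $L$ is affine on the segment and $L(\bp+\bd)=L(\bp)$.
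\end{proof}

Most levels satisfy the assumption of Lemma \ref{lem:level}.

\begin{lemma}\label{lem:meas}
Let $(\psi_v)_{v\in V^\circ}$ be points of $\R$, or of the circle $\R/\beta\Z$. The set of $\theta$ with $\sum_{v\in V^\circ}b_ve^{-\mathrm{dist}(\psi_v,\theta)}>1/2$ has measure less than $N$.
\end{lemma}
\begin{proof}
The indicator of this set is at most $\sum_v\min\{1,2b_ve^{-\mathrm{dist}(\psi_v,\theta)}\}$. The integral of the term indexed by $v$ is at most $2(1+\ln(2b_v))$. The total is $2(n+1)(1+\ln2)+2\ln n+2\sum_{v\in V}\ln b_v$, which is less than $N$ for $n\geq2$.
\end{proof}

\subsection{Proofs of the results of Sections \ref{sec:main} and \ref{sec:bi}}\label{sec:pfmain}

For $\theta\in(0,\beta)$, let
\[
k_v=e^{-\mathrm{dist}(\pi_v-\theta,\,\beta\Z)},\qquad K(\theta)=\sum_{v\in V^\circ}b_vk_v .
\]
We call $\theta$ \emph{good} if $K(\theta)\leq1/2$. This condition involves only the prices. By Lemma \ref{lem:meas}, it fails on a set of measure less than $N$.

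\begin{lemma}\label{lem:round}
Let $\theta$ be good. Then $\bp^\theta$ is a minimizer if $\Gamma\leq1/2$, or if $\bp^\theta\geq\bp$ for some integral minimizer $\bp$.
\end{lemma}
\begin{proof}
For any integral minimizer $\bp$, the sum $K$ of Lemma \ref{lem:level} is at most $K(\theta)$ at both levels $\theta$ and $\theta-\beta$. Moreover,
\[
\varphi_v>\theta\iff p_v<p^\theta_v,\qquad\varphi_v\leq\theta-\beta\iff p_v>p^\theta_v .
\]
Repeated use of Lemma \ref{lem:level} at level $\theta>0$ shows that the componentwise maximum of $\bp$ and $\bp^\theta$ is a minimizer. This needs no assumption on $\Gamma$, and settles the second case. If $\Gamma\leq1/2$, repeated use at level $\theta-\beta<0$ then lowers this maximum to $\bp^\theta$.
\end{proof}

We next recall pipage rounding \cite{as04}. Let $\Psi$ be an affine function and let $\xi\in\Pcal$ be non-integral. The edges of the double cover on which $\xi$ is fractional either contain a cycle, which is even, or form a forest and contain a path between two leaves. Add and subtract $\varepsilon$ alternately along this cycle or path. Choose the sign of $\varepsilon$ so that $\Psi$ does not increase, and increase $|\varepsilon|$ until a coordinate becomes integral. The point stays in $\Pcal$, since each end of the path has a single fractional edge and an integer capacity. After at most $2|E|$ steps we reach an integral point of $\Pcal$, without having increased $\Psi$. Averaging the two directions gives a half-integral feasible point of (\ref{eq:P}).

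\begin{proof}[Proof of Theorem \ref{th1}]
Since $\beta\geq6n$, we have $\ln n\leq\beta/16$. Lemma \ref{lem:gap} gives
\[
\Gamma\leq\frac{17BW\beta}{8t}<\frac18 .
\]
Let $\theta$ be good; such values exist because $\beta\geq N$. By Lemma \ref{lem:round}, $\bp=\bp^\theta$ is a minimizer, and (\ref{eq:tauL}) gives (i).

For this $\bp$ we have $\theta-\beta<\varphi_v\leq\theta$ for all $v\in V^\circ$. Hence $e^{-(\theta-\varphi_v)}\leq k_v$ and $e^{-(\varphi_v-\theta+\beta)}\leq k_v$. Also $je^{-\beta(j-1)}\leq1$ for all integers $j\geq1$. Writing $\pi_v=\beta(p_v-1)+\theta+(\varphi_v-\theta+\beta)$, we get $p_ve^{-\pi_v}\leq k_v$. By (\ref{eq:slack}),
\begin{equation}\label{eq:e1}
\sum_vp_v\Big(b_v-\sum_ua_{u\to v}\Big)\leq K(\theta).
\end{equation}
Now apply Lemma \ref{lem:ex} with $A=M_u$ and $f_v=-r_{uv}$. The left-hand side is $R_u(\bar\ba)$. A pair with $j=r_{uv'}-r_{uv}\geq1$ contributes
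\[
je^{-\beta(j-1)}\,e^{-(\theta-\varphi_{v'})}\,e^{-(\varphi_v-\theta+\beta)}\leq k_vk_{v'} .
\]
Each $v'\in V^\circ$ lies in at most $b_{v'}$ of the sets $M_u\cup\{o\}$, so
\begin{equation}\label{eq:e2}
\sum_uR_u(\bar\ba)\leq K(\theta)^2 .
\end{equation}
Since $r_{uv}\leq W$ and $\ba\leq\bar\ba$, we have $\sum_u(R_u(\ba)-R_u(\bar\ba))\leq W\Gamma$. So (\ref{eq:dg}) gives, for every good $\theta$,
\[
\nu^*-\sum_ew_ex^t_e\leq\frac{K(\theta)+K(\theta)^2+W\Gamma}2\leq\frac34K(\theta)+\frac{2BW^2\beta}t .
\]
The first term on the right is at most $3/8$. Moreover, some $\theta$ is at distance at least $\beta/(2n+2)$ from all the $n+1$ points $\pi_v$ of the circle $\R/\beta\Z$. It satisfies $K(\theta)\leq2Bz^{-1/(2n+2)}$, and it is good if this bound is below $3/8$. This proves (\ref{eq:value}).

For (ii), let $\theta$ be any good value. Define $\Psi(\xi)$ from the right-hand sides of (\ref{eq:dg}) and (\ref{eq:R}) by replacing with $1$ each non-zero coefficient $p_v$, $U_u$, $(r_{uv}-U_u)^+$ and $(U_u-r_{uv})^+$. The function $\Psi$ is affine and takes integer values at integral points. On $\Pcal$ it is non-negative, and it vanishes exactly where $w(\xi)=L(\bp)=2\nu^*$.

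Let $\Psi_u$ be the part of $\Psi$ that comes from $R_u$. The replaced coefficients are positive integers, and the factors they multiply in (\ref{eq:R}) are non-negative at $\bar\ba$. So $\Psi_u(\bar\ba)\leq R_u(\bar\ba)$. The partial derivatives of $\Psi_u$ are at most $2$ in absolute value. With (\ref{eq:e1}) and (\ref{eq:e2}), this gives
\[
\Psi(\ba)\leq K(\theta)+K(\theta)^2+2\Gamma<1 .
\]
Pipage rounding from $\ba$ ends at an integral point with $\Psi<1$, hence with $\Psi=0$. This point is optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For $w\equiv1$, write (\ref{eq:rec}) as $\bm^{t+1}=z\Rcal(\bm^t)$. By Lemma \ref{lem:mon}(a) and (d), $z\Rcal(z\Rcal(\bm))$ is non-decreasing in both $\bm$ and $z$. By induction, $\bm^t$ is non-decreasing in $z$ for even $t$. By Lemma \ref{lem:mon}(a) and (c), so are the prices and $\sum_ex^t_e$.

Theorem \ref{th1} applies at $z_0=e^{2N}$, where it bounds $\nu^*-\sum_ex_e^t$ by $3/8+1/10<1/2$. The same bound then holds for all $z\geq z_0$. Pipage rounding with $\Psi=-w$ gives an integral point of $\Pcal$ of value more than $2\nu^*-1$. It is optimal because $2\nu^*$ is an integer.

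Choose $\theta_0\in(N,2N)$ good for $z_0$, and let $\bp$ be the corresponding vector of rounded prices at $z_0$. It is a minimizer. Its entries lie in $\{0,1\}$: a vertex with $p_v>1$ would belong to no best set, contradicting (CS). Choose $\theta\in(0,N)$ good for $z$. If $p_v=1$, then $\pi_v(z)\geq\pi_v(z_0)>\theta_0>\theta$. So the rounded prices at $z$ satisfy $\bp^\theta\geq\bp$, and $\bp^\theta$ is a minimizer by Lemma \ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bi}]
In both proofs above, $\bp^\theta$ is a minimizer. Let $\by'$ be the vector in the statement, and let $\by''$ be defined with $V_1$ and $V_2$ exchanged. By (\ref{eq:L}), $\tau(\by')+\tau(\by'')=L(\bp^\theta)=2\nu^*$, so both are optimal. If $b\equiv w\equiv1$, then $\by'$ is a cover with entries in $\{0,1\}$. Likewise, an integral maximizer on $\Pcal$ splits by direction into two $b$-matchings of $G$ of total weight $2\nu^*$, so both are optimal.
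\end{proof}

\subsection{Proofs of the results of Section \ref{sec:ann}}

\begin{proof}[Proof of Proposition \ref{prop:prox}]
By Lemma \ref{lem:gap}, $\Gamma\leq1/2$. In the closed set of minimizers, choose $\bp$ with $\sum_v|\varphi_v|$ minimal. Suppose that $\varphi_v>N$ for some $v$. By Lemma \ref{lem:meas}, some level $\theta\in(0,N)$ satisfies the assumption of Lemma \ref{lem:level}. For small $s>0$, the minimizer $\bp+s\bd$ then has a smaller value of $\sum_v|\varphi_v|$, a contradiction. A level in $(-N,0)$ rules out $\varphi_v<-N$ in the same way. Thus $\|\bpi/\beta-\bp\|_\infty\leq N/\beta$. The map $\bp\mapsto\by(\bp)$ is $1$-Lipschitz for this norm, so we can take $\by^*=\by(\bp)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We have $J\leq\log_2W$, and $w^j_e\leq2^{j+2}+3$ for all $j$ and $e$. So the last run has weights at most $7$, and $T\geq140BN$ as Theorem \ref{th1} requires.

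We use complementary slackness for (\ref{eq:P}) and (\ref{eq:D}). A feasible $\bx$ and a vector $\by\geq0$ are both optimal if and only if
\begin{equation}\label{eq:cs}
\begin{gathered}
y_v>0\Rightarrow\sum_{e\in\d v}x_e=b_v,\\
w_{uv}>y_u+y_v\Rightarrow x_{uv}=1,\qquad w_{uv}<y_u+y_v\Rightarrow x_{uv}=0 .
\end{gathered}
\end{equation}
Fix $j\geq1$, and write $\bw$, $\bw'$ and $\bh$ for $\bw^j$, $\bw^{j-1}$ and $\bh^j$. By induction, it suffices to prove two claims. First, $\bw$ and $\bw'$ have the same optimal solutions in (\ref{eq:P}). Second, $\by+\bh$ is optimal for $\bw$ whenever $\by$ is optimal for $\bw'$.

The weights $\bw$ are at most $8\rho+3$, and $4B((8\rho+3)N/\rho+\ln n)\leq48BN\leq T$. By Proposition \ref{prop:prox}, there is an optimal $\by^*$ for $\bw$ with $\|\hat\by-\by^*\|_\infty\leq\rho$. If $h_v>0$, then $h_v<\hat y_v-\rho\leq y^*_v$. In all cases, $h_v\geq\hat y_v-\rho-1\geq y^*_v-2\rho-1$. Hence $\by'=\by^*-\bh$ has the same support as $\by^*$, and its entries lie in $[0,2\rho+1]$.

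Call an edge \emph{truncated} if $w_{uv}-h_u-h_v>4\rho+3$. The numbers $w_{uv}-y^*_u-y^*_v$ and $w'_{uv}-y'_u-y'_v$ are both positive on truncated edges, and they are equal on the other edges. So (\ref{eq:cs}) imposes the same conditions on $\bx$ for $(\bw,\by^*)$ and for $(\bw',\by')$. These conditions can be met, so $\by'$ is optimal for $\bw'$, and the first claim follows.

For the second claim, let $\bx$ and $\by$ be optimal for $\bw'$. We check (\ref{eq:cs}) for $\bx$, $\by+\bh$ and $\bw$. If $y_v+h_v>0$, then $y_v>0$ or $y^*_v>0$, so the constraint at $v$ is tight. The conditions on edges that are not truncated are unchanged. On a truncated edge we have $x_{uv}=1$, hence $w_{uv}-h_u-h_v>w'_{uv}\geq y_u+y_v$, and the conditions hold too.

Finally, let $b\equiv1$. Then $\hat\by$ is a cover, so $w_{uv}-h_u-h_v\leq2\rho+2$ and no edge is truncated. Adding $\bh$ to a cover for $\bw'$ therefore gives a cover for $\bw$.
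\end{proof}

\subsection{Proof of Theorem \ref{th4}}

The construction joins a dense graph, in which the messages grow slowly, to a chain along which they decay geometrically. Let $b\equiv1$. On a component whose edges all have the same weight, two steps of (\ref{eq:rec}) give
\begin{equation}\label{eq:two}
m^{s+2}_{u\to v}\leq\Big(\sum_{v'\in\d u\setminus v}\frac1{S^s_{v'\setminus u}}\Big)^{-1},\qquad S^s_{v'\setminus u}=1+\sum_{u'\in\d v'\setminus u}m^s_{u'\to v'} .
\end{equation}

We define a bipartite graph $H$. Start from the complete bipartite graph $K_{\ell+3,\ell+1}$ and mark two vertices $u^1_{\ell+1},u^2_{\ell+1}$ of its larger side. Add vertices $u^j_i,v^j_i$ for $1\leq i\leq\ell$ and $j\in\{1,2\}$, and one vertex $v_0=v^1_0=v^2_0$. Add the edges
\[
u^j_iv^{j'}_i\quad(1\leq i\leq\ell),\qquad u^j_iv^j_{i-1}\quad(1\leq i\leq\ell+1),\qquad j,j'\in\{1,2\}.
\]
Let $V_H$ be the color class of $v_0$. Take the edge $u^1_1v_0$, the edges $u^j_iv^j_{i-1}$ with $i\geq2$, and a perfect matching of the unmarked vertices of $K_{\ell+3,\ell+1}$. This matching covers $V_H$, so it is maximum, and it misses $u^2_1$.

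\begin{lemma}\label{lem:chain}
Run LABP on $H$ with $w\equiv1$. If $t$ is even and $\min\{\ln z,t/\ell\}\leq\ell/5$, then $\pi^t_{v_0}\leq\ln101$.
\end{lemma}
\begin{proof}
Let $\eta_s$ be the largest message sent at time $s$ from the larger side of $K_{\ell+3,\ell+1}$. Keeping in (\ref{eq:two}) only $\ell$ neighbors $v'$ on the smaller side, we get $\eta_{s+2}\leq(1+(\ell+2)\eta_s)/\ell$. Equivalently, $\eta_{s+2}+\frac12\leq(1+\frac2\ell)(\eta_s+\frac12)$. So for even $s$,
\begin{equation}\label{eq:eta}
\eta_s\leq(e^{s/\ell}-1)/2 .
\end{equation}
Also $\eta_s\leq z$. With $g=5/4>e^{1/5}$, it follows that $\eta_s\leq g^\ell$ for all even $s\leq t$.

Let $\alpha_i=48g^i-10$ and $\gamma_i=36g^i-11$. We show by induction on even $s\leq t$ that
\[
m^s_{u^j_i\to v^j_{i-1}}\leq\alpha_i\quad(1\leq i\leq\ell+1),\qquad m^s_{u^j_i\to v^{j'}_i}\leq\gamma_i\quad(1\leq i\leq\ell).
\]
This is clear for $s=0$. The case $i=\ell+1$ always holds, because $g^\ell\leq\alpha_{\ell+1}$. Assume the bounds at time $s$, and let $u=u^j_i$ with $i\leq\ell$. Then
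\[
S^s_{v^{j'}_i\setminus u}\leq P:=1+\gamma_i+\alpha_{i+1}=2\alpha_i,\qquad S^s_{v^j_{i-1}\setminus u}\leq Q:=1+2\gamma_{i-1}.
\]
For $i=1$, the second bound uses $\alpha_1=50=2\gamma_0$. By (\ref{eq:two}), the message from $u$ to $v^j_{i-1}$ at time $s+2$ is at most $P/2=\alpha_i$. Since $(3P-5Q)^2\geq0$, the message from $u$ to $v^{j'}_i$ is at most
\[
\frac{PQ}{P+Q}\leq\frac{9P+25Q}{64}=36g^i-\frac{705}{64}\leq\gamma_i .
\]
This completes the induction, and $\pi^t_{v_0}\leq\ln(1+2\alpha_1)=\ln101$.
\end{proof}

We now prove (i). Let $G$ consist of $101$ disjoint copies of $H$ and a tree made of $200$ paths of length two joined at a common end $c$. A maximum matching of this tree misses $c$. For $t\geq2$, each message into $c$ equals $z/(1+z)\geq1/2$. Under the assumption of (i), Lemma \ref{lem:chain} thus gives $\pi^t_c\geq\ln101\geq\pi^t_{v_0}$. Hence $p^\theta_c\geq p^\theta_{v_0}$ for every $\theta$.

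Since $G$ is bipartite, any maximum matching, taken in both directions, can serve as $\xi^*$. Choose one that misses $c$ and $u^2_1$. By (CS), every minimizer has $p_c=0$. It also has $p_{v_0}\geq1$, because the empty set is a best set of $u^2_1$. So $\bp^\theta$ is not a minimizer, and by the equality case of (\ref{eq:tauL}), $\by(\bp^\theta)$ is not optimal.

On each component, the two directions of $\ba^t$ give two fractional matchings, each of size at most the matching number of that component. On a copy of $H$, the one directed towards $V_H$ has size
\[
\sum_{v\in V_H}(1-e^{-\pi^t_v})\leq|V_H|-\frac1{101}.
\]
Summing over the components gives $2\sum_ex^t_e\leq2\nu^*-1$, which proves (i).

For (ii), add to $G$ a disjoint copy of $K_{\ell+3,\ell+1}$ whose edges have weight $W$. Suppose that $\by(\bp^\theta)$ is optimal. Then $\bp^\theta$ is a minimizer on every component, and (i) gives $\beta>\ell/5$ and $t/\ell>\ell/5$. Let $v$ be on the smaller side of the new component. A maximum weight matching misses a neighbor of $v$, so (CS) gives $p^\theta_v\geq W$. Hence $\pi^t_v>(W-1)\beta$. On the other hand, (\ref{eq:eta}) also holds on this component, so for $\ell\geq15$,
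\[
\pi^t_v\leq\frac t\ell+\ln(\ell+3)\leq\frac t\ell+\frac\ell5 .
\]
Altogether $t/\ell>\max\{1,W-2\}\,\ell/5\geq W\ell/15$, which proves (ii). \qed

\end{document}
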